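\documentclass[peerreview,a4paper,12pt]{IEEEtran}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{mycor}{Corollary}
\newtheorem{myprop}{Proposition}
\newtheorem{mythe}{Theorem}
\newtheorem{mylem}{Lemma}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Herm}{Herm}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}
\sloppy

\title{On the Decoder-Equivalence and Input-Equivalence Between Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two finite-dimensional quantum channels are called decoder-equivalent if every block decoder performs equally well on both, for every message distribution, once the encoder is optimized. We call a channel nonclassical if entangled codewords help at least one decoder. We show that two nonclassical channels are decoder-equivalent if and only if they can simulate each other by processing at the input, up to a transposition. For arbitrary channels, we show that the minimal member of a decoder-equivalence class is unique up to a unitary or an antiunitary. We also show that $W$ is input-degraded from a nonclassical channel $W'$ if and only if replacing one use of $W'$ by $W$ never helps a block decoder. These characterizations need no reference system, and they apply to arbitrarily noisy measurements. If the set of outputs is not a polytope and the input dimensions are at most $d$, a blocklength smaller than $8\log_2d+10$ is sufficient, and this is optimal up to a constant factor. The first result extends to all channels if and only if every channel whose tensor powers annihilate entanglement is entanglement-breaking, which is an open problem.
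\end{abstract}

\section{Introduction}

Blackwell \cite{Blackwell} and Shannon \cite{Shannon} compared noisy channels by asking whether one can be simulated with the other. Nasser \cite{Nasser} singled out the case where the simulation acts only on the input. In his terminology, $W$ is \emph{input-degraded} from $W'$ when $W=W'\circ V$ for some channel $V$, and the two are \emph{input-equivalent} when this holds in both directions. His motivation was the reuse of decoders. He proved that, for classical channels, input-degradedness holds exactly when no decoder does better on $W$ than on $W'$, whatever the message distribution. Decoders of blocklength one are enough for this, and what they reveal is the convex set of possible outputs.

These definitions also make sense for quantum inputs, but the set of outputs no longer determines the channel. For example, consider the measurement of a spin $j$ whose four effects are $\frac14(I\pm J_x/j)$ and $\frac14(I\pm J_z/j)$. Its outputs form the same disc for every $j$, although no two of these measurements are input-equivalent.

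The known remedy is to add a reference system. Buscemi et al.\ \cite[Theorem 7.2]{Clean} characterized input-degradedness of measurements by the inclusion of output sets after tensoring with an informationally complete measurement (see also \cite{Torii}). Jen\v{c}ov\'a \cite[Section 3.4]{Jencova} treated general channels by tensoring with a noiseless channel. The quantum Blackwell theorems of \cite{Shmaya,Buscemi} use an auxiliary system in a similar way. Criteria without a reference are known in special cases, such as certain qubit and qutrit measurements \cite{DallArno}.

A criterion with a reference does not tell us what the decoders of the channel itself can distinguish. Nor can a noiseless reference be obtained from the channel by error correction in general, since a measurement breaks all entanglement with its input.

In this paper, we show that block decoders can nevertheless replace the reference. Call a channel \emph{nonclassical} if entangled codewords help at least one decoder. This is the case whenever its set of outputs is not a polytope. For finite-dimensional channels, we prove the following:
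\begin{itemize}
\item The performance of its block decoders determines a nonclassical channel up to input-equivalence and a transposition of the input (Theorem \ref{theEquiv}). For every channel, it determines the minimal realization up to a unitary or an antiunitary (Theorem \ref{theMinimal}).
\item $W$ is input-degraded from a nonclassical channel $W'$ if and only if, for every $n$, no decoder does better on $W\otimes W'^{\otimes(n-1)}$ than on $W'^{\otimes n}$ (Theorem \ref{theDegrad}).
\item For channels whose output sets are not polytopes and whose input dimensions are at most $d$, the blocklength needed in Theorems \ref{theDegrad} and \ref{theEquiv} is of order $\log d$ in the worst case (Theorem \ref{theLower}).
\end{itemize}

For channels that are injective as linear maps, Theorem \ref{theMinimal} follows from Kadison's form of Wigner's theorem \cite{Kadison}. Our theorem removes the injectivity assumption. It is also related to Arveson's theorem that an irreducible matrix is determined by its matrix range \cite{Arveson}: up to transposition, the ordinary joint numerical range of tensor products is already enough (Corollary \ref{corRange}).

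The main new step is Lemma \ref{lemQubit}. It shows that if the output set of a channel is not a polytope, then two uses of the channel contain an exact real qubit, however noisy the channel is. The other tools are adapted from earlier work. Penalty terms come from Hamiltonian complexity \cite{KKR}, where it is also known that $\sigma_y$ can be eliminated from real Hamiltonians \cite{BL,CMP}. The simulation of complex operators by real ones follows \cite{MMG}. Channels whose output set is a polytope were described by Fukuda, Nechita and Wolf \cite{FNW}.

Section II fixes the notation, and Section III defines decoder-equivalence. In Section IV, we build a reference system from copies of a channel. Input-degradedness and input-equivalence are characterized in Sections V and VI respectively. The lower bound on the blocklength is given in Section VII. In Section VIII, we show that removing the nonclassicality assumption from Theorem \ref{theEquiv} is equivalent to an open problem on entanglement annihilation \cite{MZ,MRW}.

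\section{Preliminaries}

\subsection{Channels and output sets}

All Hilbert spaces are finite-dimensional and have a fixed orthonormal basis. The transposition in this basis is denoted by $T$. We write $\Herm(\X)$ for the real space of Hermitian operators on $\X$, and $\Delta_{\X}$ for the set of states. The Pauli matrices are $\sigma_x,\sigma_y$ and $\sigma_z$.

A \emph{channel} $W$ from $\X$ to $\Y$ is a completely positive trace-preserving map. Its adjoint is denoted by $W^\ast:\Herm(\Y)\to\Herm(\X)$. We say that $W$ is a \emph{measurement} if $W(\rho)=\sum_y\tr(M_y\rho)|y\rangle\langle y|$, and that it has a \emph{classical input} if $W(\rho)=\sum_x\langle x|\rho|x\rangle P_x$ for some states $P_x$. The \emph{output set} of $W$ is the compact convex set
$$\co(W)=W(\Delta_{\X})\subset\Delta_{\Y}.$$

Channels that are compared always have the same output space. We say that $W$ is \emph{input-degraded} from $W'$ if $W=W'\circ V'$ for some channel $V'$. If also $W'=W\circ V$ for some channel $V$, the two are \emph{input-equivalent}. They are \emph{conjugate input-equivalent} if there exist channels $V$ and $V'$ such that
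$$W=W'\circ T\circ V'\quad\text{and}\quad W'=W\circ T\circ V.$$

\subsection{Observable maps}

Let $\V$ be a real space of Hermitian matrices that contains $I$. An \emph{observable map} with domain $\V$ is a real-linear map $\alpha:\V\to\Herm(\X)$ such that $\alpha(I)=I$. We write $\dim\alpha=\dim\X$. The adjoint of a channel is an observable map.

Define $\alpha^T(E)=\alpha(E)^T$ and $(\alpha\oplus\beta)(E)=\alpha(E)\oplus\beta(E)$. For a nonzero subspace $N\subset\X$, let $\alpha|_N(E)$ be the compression of $\alpha(E)$ to $N$. The domain of $\alpha\otimes\gamma$ is the real tensor product of the two domains. We reorder tensor factors without comment. Three observable maps will serve as references:
\begin{itemize}
\item $\id_m$ is the identity on $\Herm(\CC^m)$.
\item $c_m=\id_m\oplus\id_m^T$ maps $B$ to $B\oplus B^T$.
\item $r_m$ is the restriction of $\id_m$ to the real symmetric matrices.
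\end{itemize}

Let $\alpha$ and $\beta$ have the same domain. We write $\alpha\preceq\beta$ if
$$\beta(E)\geq0\;\Rightarrow\;\alpha(E)\geq0,\quad\forall E\in\V.$$
Equivalently, $\lambda_{\min}(\alpha(E))\geq\lambda_{\min}(\beta(E))$ for every $E$. We write $\alpha\approx\beta$ if $\alpha\preceq\beta$ and $\beta\preceq\alpha$.

We write $\alpha\sqsubseteq\beta$ if $\alpha=\Lambda\circ\beta$ for some unital completely positive map $\Lambda$. Thus $W$ is input-degraded from $W'$ if and only if $W^\ast\sqsubseteq W'^\ast$. We say that $\alpha$ is \emph{real} if $\alpha^T\sqsubseteq\alpha$, and that a channel is real if its adjoint is.

The following facts are immediate:
\begin{itemize}
\item[(F1)] If $\alpha\sqsubseteq\beta$, then $\alpha\preceq\beta$, $\alpha^T\sqsubseteq\beta^T$ and $\alpha\otimes\gamma\sqsubseteq\beta\otimes\gamma$. If $\beta$ is real, then $\beta\oplus\beta^T\sqsubseteq\beta$.
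\item[(F2)] Since transposition preserves positivity, $\alpha\otimes\gamma^T\approx\alpha^T\otimes\gamma$. Hence $\beta\otimes c_d\approx(\beta\oplus\beta^T)\otimes\id_d$.
\item[(F3)] If $\alpha\otimes\gamma\preceq\beta\otimes\gamma'$, then $\alpha\preceq\beta$ (use the elements $E\otimes I$). If $\alpha\otimes c_{md}\preceq\beta\otimes c_{md}$, then $\alpha\otimes c_d\preceq\beta\otimes c_d$ (use the matrices $I_m\otimes B$).
\end{itemize}

\subsection{Noiseless references}

The first lemma is the usual criterion with a reference, as in \cite{Clean,Jencova}.

\begin{mylem}
\label{lemCP}
If $d\geq\dim\alpha$ and $\alpha\otimes\id_d\preceq\beta\otimes\id_d$, then $\alpha\sqsubseteq\beta$.
\end{mylem}
\begin{proof}
By (F3), $\beta(E)=0$ implies $\alpha(E)=0$. Therefore, $\beta(E)\mapsto\alpha(E)$ defines a unital linear map on the complex span of $\beta(\V)$, which is an operator system. The hypothesis says that this map is $d$-positive. A $d$-positive map from an operator system to matrices of size at most $d$ is completely positive, and it has a completely positive extension to the whole matrix algebra \cite[Theorems 6.1 and 6.2]{Paulsen}.
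\end{proof}

\begin{mylem}
\label{lemReal}
We have:
\begin{itemize}
\item[(a)] If $M\geq2m$ and $\alpha\otimes r_M\preceq\beta\otimes r_M$, then $\alpha\otimes c_m\preceq\beta\otimes c_m$.
\item[(b)] If $d\geq\dim\alpha$, $\alpha\otimes c_d\preceq\beta\otimes c_d$ and $\beta$ is real, then $\alpha\sqsubseteq\beta$.
\end{itemize}
\end{mylem}
\begin{proof}
Write $B\in\Herm(\CC^m)$ as $B_1+iB_2$, where $B_1$ is real symmetric and $B_2$ is real antisymmetric. The matrix $B_1\otimes I+iB_2\otimes\sigma_y$ is real symmetric, and in an eigenbasis of $\sigma_y$ it equals $B\oplus B^T$. Padding it with zeros to size $M$ proves (a).

For (b), facts (F1) and (F2) give $\alpha\otimes\id_d\preceq\alpha\otimes c_d\preceq(\beta\oplus\beta^T)\otimes\id_d\preceq\beta\otimes\id_d$. Now apply Lemma \ref{lemCP}.
\end{proof}

\section{Decoder-equivalence}

\subsection{Decoders and output sets}

A \emph{decoder} on $\Y$ with finite message set $\mathcal{U}$ is a family $D=(D_u)_{u\in\mathcal{U}}$ of positive operators that sum to $I$. If the message has distribution $p$ and the encoder is optimal, the probability of correct decoding is
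$$P_c(p,W,D)=\max_{(\rho_u)_u}\sum_{u}p(u)\tr\big(D_uW(\rho_u)\big)=\sum_up(u)\lambda_{\max}\big(W^\ast(D_u)\big).$$
A decoder of blocklength $n$ is a decoder on $\Y^{\otimes n}$. It is used with $W^{\otimes n}$, and the codewords $\rho_u$ may be entangled.

\begin{mydef}
The channels $W$ and $W'$ are \emph{decoder-equivalent} if $P_c(p,W^{\otimes n},D)=P_c(p,W'^{\otimes n},D)$ for every $n\geq1$, every decoder $D$ of blocklength $n$ and every $p$.
\end{mydef}

\begin{myprop}
\label{propOutput}
The following conditions are equivalent:
\begin{itemize}
\item[(a)] $P_c(p,W,D)\leq P_c(p,W',D)$ for every decoder $D$ on $\Y$ and every $p$.
\item[(b)] $\co(W)\subset\co(W')$.
\item[(c)] $W^\ast\preceq W'^\ast$.
\end{itemize}
In particular, $W$ and $W'$ are decoder-equivalent if and only if $\co(W^{\otimes n})=\co(W'^{\otimes n})$ for every $n$.
\end{myprop}
\begin{proof}
The support function of $\co(W)$ is $E\mapsto\lambda_{\max}(W^\ast(E))$. Hence (b) and (c) both say that $\lambda_{\max}(W^\ast(E))\leq\lambda_{\max}(W'^\ast(E))$ for every Hermitian $E$, and this implies (a). Conversely, take $D=(E,I-E)$ and $p=(1,0)$ in (a). We get the inequality for $0\leq E\leq I$, and then for every $E$ by shifting and scaling.
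\end{proof}

Say that a sequence of block decoders is \emph{good} for $W$ if its probability of error, with uniform messages and optimal encoders, tends to zero. For nonconstant channels, decoder-equivalence depends only on this notion. The proof is a standard martingale argument, as in \cite{BHLP}.

\begin{myprop}
\label{propGood}
Two channels whose output sets are not single points are decoder-equivalent if and only if they have the same good sequences of decoders.
\end{myprop}
\begin{proof}
One direction is clear. For the other, we may assume that $\co(W^{\otimes n})\setminus\co(W'^{\otimes n})$ is nonempty for some $n$. This set is relatively open in $\co(W^{\otimes n})$, so it contains two distinct states. Fix an informationally complete measurement on $\Y^{\otimes n}$. It maps these states to distinct distributions $q_1$ and $q_2$, and it maps $\co(W'^{\otimes n})$ to a compact convex set $K'$ that contains neither. Choose disjoint closed balls around $q_1$ and $q_2$ that do not meet $K'$.

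The decoder measures $L$ blocks of length $n$. It outputs $u\in\{1,2\}$ if the empirical distribution is in the ball around $q_u$, and it guesses uniformly otherwise. On $W$, its error tends to zero as $L\to\infty$.

On $W'$, whatever the codeword, the law of each outcome given the earlier ones lies in $K'$. The average of these laws is also in $K'$. Its mean squared distance to the empirical distribution is $O(1/L)$, because martingale differences are orthogonal. Hence the error on $W'$ tends to $\frac12$.
\end{proof}

\subsection{Classical-like and nonclassical channels}

\begin{mydef}
A channel $W$ is \emph{classical-like} if $\co(W^{\otimes n})$ is a polytope for every $n\geq1$. Otherwise, it is \emph{nonclassical}.
\end{mydef}

Corollary \ref{corHelp} will show that this agrees with the description in the introduction. The next lemma is contained in \cite[Proposition 3.4]{FNW}.

\begin{mylem}
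\label{lemVertex}
If $\co(W)$ is a polytope with vertices $P_1,\ldots,P_k$, there exist orthonormal vectors $x_1,\ldots,x_k$ such that $W^\ast(E)x_i=\tr(P_iE)x_i$ for every $E$ and every $i$.
\end{mylem}
\begin{proof}
Since $P_i$ is extreme, it is the output of a unit vector $x_i$. If $P_i$ minimizes $P\mapsto\tr(PE)$ on $\co(W)$, then $x_i$ minimizes the quadratic form of $W^\ast(E)$, and so $W^\ast(E)x_i=\tr(P_iE)x_i$. The set of such $E$ has nonempty interior, so the identity extends to every $E$ by linearity. For $i\neq j$, the eigenvalues differ for some $E$, hence $x_i\perp x_j$.
\end{proof}

In particular, if the operators $W^\ast(E)$ have no common eigenvector, then $\co(W)$ is not a polytope. If $\co(W)$ is a polytope, the restriction of $W$ to the span of $x_1,\ldots,x_k$ is the classical-input channel with outputs $P_1,\ldots,P_k$. We call it the \emph{vertex channel} of $W$.

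\begin{myprop}
\label{propClassical}
If $W$ is classical-like, then $\co(W^{\otimes n})$ is the convex hull of the $n$-fold products of states in $\co(W)$. Hence $W$ is decoder-equivalent to its vertex channel.
\end{myprop}
\begin{proof}
Let $P$ be a vertex of $\co(W^{\otimes n})$, and let $x$ be the vector given by Lemma \ref{lemVertex}. The operator $W^\ast(E_1)\otimes\cdots\otimes W^\ast(E_n)$ is the product of the $n$ operators $I\otimes\cdots\otimes W^\ast(E_i)\otimes\cdots\otimes I$. Applying it to $x$, we see that $P$ is the product of its marginals, which belong to $\co(W)$. The reverse inclusion is clear.
\end{proof}

\section{A reference system from copies of a channel}

\subsection{Compression to a kernel}

The following lemma is a form of the penalty argument of \cite{KKR}.

\begin{mylem}
\label{lemPenalty}
Assume that $\alpha\otimes\gamma\preceq\beta\otimes\gamma'$. Let $G$ be such that $\gamma(G)$ and $\gamma'(G)$ are positive semidefinite with nonzero kernels $N$ and $N'$. Then $\alpha\otimes\gamma|_N\preceq\beta\otimes\gamma'|_{N'}$.
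\end{mylem}
\begin{proof}
Let $F$ satisfy $(\beta\otimes\gamma'|_{N'})(F)\geq0$, and let $\epsilon>0$. The compression of $(\beta\otimes\gamma')(F)+\epsilon I$ to the kernel of $I\otimes\gamma'(G)$ is positive definite. By the Schur complement criterion, for $t$ large enough we have
$$(\beta\otimes\gamma')(F+\epsilon I+tI\otimes G)\geq0.$$
Therefore, $(\alpha\otimes\gamma)(F+\epsilon I+tI\otimes G)\geq0$. Compressing the second factor to $N$ gives $(\alpha\otimes\gamma|_N)(F)+\epsilon I\geq0$. Now let $\epsilon\to0$.
\end{proof}

\subsection{A real qubit from two channel uses}

\begin{mylem}
\label{lemQubit}
Let $Z$ and $Z'$ be channels such that $\co(Z^{\otimes2})=\co(Z'^{\otimes2})$ and $\co(Z)$ is not a polytope. Let $\gamma=Z^\ast$ and $\gamma'=Z'^\ast$. For all observable maps $\alpha$ and $\beta$ with the same domain,
$$\alpha\otimes\gamma^{\otimes2}\preceq\beta\otimes\gamma'^{\otimes2}\quad\Rightarrow\quad\alpha\otimes r_2\preceq\beta\otimes r_2.$$
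\end{mylem}
\begin{proof}
Let $\X$ be the input space of $Z$. By taking marginals, $\co(Z)=\co(Z')$. Call this set $K$. The exposed points of a compact convex set are dense among its extreme points \cite[Theorem 18.6]{Rockafellar}, so $K$ has infinitely many exposed points.

For each exposed point $P$, choose a Hermitian $H_P$ such that $\tr(PH_P)=0$ and $\tr(QH_P)>0$ for every $Q\in K\setminus\{P\}$. The operator $\gamma(H_P)$ is positive semidefinite and has a nonzero kernel $N_P$. A unit vector is in $N_P$ if and only if its output is $P$. Hence $N_P\cap N_Q=\{0\}$ for $P\neq Q$.

Infinitely many nonzero subspaces of $\X$ cannot be pairwise orthogonal. Fix two distinct exposed points $P_1$ and $P_2$ whose subspaces $N_1$ and $N_2$ are not orthogonal. Scale the corresponding operators $H_1$ and $H_2$ so that $\tr(P_1H_2)=\tr(P_2H_1)=1$. The compression of $\gamma(H_2)$ to $N_1$ is then the identity, and so is that of $\gamma(H_1)$ to $N_2$. Define
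\begin{gather*}
G=H_1\otimes H_2+H_2\otimes H_1,\\
E_1=H_2\otimes H_2,\qquad E_2=H_1\otimes H_1,\qquad E_3=I-E_1-E_2.
\end{gather*}
The operator $\gamma^{\otimes2}(G)$ is a sum of two positive semidefinite operators, so its kernel is
\begin{align*}
N&=(N_1\otimes\X+\X\otimes N_2)\cap(N_2\otimes\X+\X\otimes N_1)\\
&=N_1\otimes N_1+N_2\otimes N_2.
\end{align*}
To see the second equality, write $\X$ as an algebraic direct sum $N_0+N_1+N_2$. The first space is the sum of the $N_i\otimes N_j$ with $i=1$ or $j=2$. The second is the sum of those with $i=2$ or $j=1$.

Let $J:N_1^{\otimes2}\oplus N_2^{\otimes2}\to N$ be the bijection $J(x_1,x_2)=x_1+x_2$, and let $\delta=\gamma^{\otimes2}|_N$. For $i=1,2,3$, the operators $J^\dagger\delta(E_i)J$ are respectively
\begin{equation}
\label{eqBlocks}
\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad\begin{pmatrix}0&S\\S^\dagger&0\end{pmatrix},
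\end{equation}
where $S$ is the orthogonal projection onto $N_1^{\otimes2}$, restricted to $N_2^{\otimes2}$. Since $N_1$ and $N_2$ are not orthogonal, $s:=\|S\|>0$.

We claim that for all Hermitian matrices $A_1,A_2,A_3$ of the same size,
\begin{equation}
\label{eqQubit}
\sum_{i=1}^3A_i\otimes\delta(E_i)\geq0\quad\Leftrightarrow\quad\begin{pmatrix}A_1&sA_3\\sA_3&A_2\end{pmatrix}\geq0.
\end{equation}
By \eqref{eqBlocks} and a singular value decomposition of $S$, the left operator is congruent to a direct sum of the matrices $\left(\begin{smallmatrix}A_1&s_jA_3\\s_jA_3&A_2\end{smallmatrix}\right)$, where $s_j$ runs over the singular values, and possibly of copies of $A_1$ or $A_2$. One of the $s_j$ equals $s$. If that block is positive semidefinite, then so is $A_1\oplus A_2$. The other $2\times2$ blocks are convex combinations of these two. This proves \eqref{eqQubit}.

Now repeat the construction for $Z'$ with the same $H_1$ and $H_2$. We get a kernel $N'$, a map $\delta'=\gamma'^{\otimes2}|_{N'}$ and a number $s'\geq0$ for which \eqref{eqQubit} holds. Since $\gamma^{\otimes2}\approx\gamma'^{\otimes2}$, Lemma \ref{lemPenalty} with trivial first factors gives $\delta\approx\delta'$. By \eqref{eqQubit}, the element $tE_1+tE_2+E_3$ has a positive semidefinite image under $\delta$ exactly when $t\geq s$, and under $\delta'$ exactly when $t\geq s'$. Therefore, $s'=s$.

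Finally, assume that $\alpha\otimes\gamma^{\otimes2}\preceq\beta\otimes\gamma'^{\otimes2}$. Lemma \ref{lemPenalty} gives $\alpha\otimes\delta\preceq\beta\otimes\delta'$. Apply this to $F_1\otimes E_1+F_2\otimes E_2+s^{-1}F_3\otimes E_3$, where $F_1,F_2,F_3$ are arbitrary elements of the domain of $\alpha$. By \eqref{eqQubit},
$$\begin{pmatrix}\beta(F_1)&\beta(F_3)\\\beta(F_3)&\beta(F_2)\end{pmatrix}\geq0\quad\Rightarrow\quad\begin{pmatrix}\alpha(F_1)&\alpha(F_3)\\\alpha(F_3)&\alpha(F_2)\end{pmatrix}\geq0.$$
This is the relation $\alpha\otimes r_2\preceq\beta\otimes r_2$.
\end{proof}

\begin{mycor}
\label{corHelp}
A channel $Z$ is nonclassical if and only if, for some block decoder and some message distribution, entangled codewords do strictly better than product codewords.
\end{mycor}
\begin{proof}
As in Proposition \ref{propOutput}, product codewords are always optimal if and only if each $\co(Z^{\otimes n})$ is the convex hull of products of states in $\co(Z)$. This holds for classical-like channels by Proposition \ref{propClassical}.

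Conversely, assume that it holds. It is enough to show that $\co(Z)$ is a polytope. If it is not, use the notation of the previous proof. The only product outputs on which $G$ has zero expectation are $P_1\otimes P_1$ and $P_2\otimes P_2$. Hence every state supported on $N$ is mapped to a mixture of these two. Since $E_3$ has zero expectation on both, $\delta(E_3)=0$. This contradicts $s>0$.
\end{proof}

\subsection{References of arbitrary dimension}

The domain of $r_2^{\otimes k}$ is spanned by the Pauli strings that contain no $\sigma_y$. The domain of $r_{2^k}$ is larger: it has a basis consisting of the strings with an even number of factors $\sigma_y$. We recover these by doubling the number of qubits, using an auxiliary state of the kind that appears in \cite{MMG}.

\begin{mylem}
\label{lemGraph}
If $\alpha\otimes r_2^{\otimes2k}\preceq\beta\otimes r_2^{\otimes2k}$, then $\alpha\otimes r_{2^k}\preceq\beta\otimes r_{2^k}$.
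\end{mylem}
\begin{proof}
Group the qubits into $k$ pairs, each consisting of a data qubit and an auxiliary qubit. Conjugation by the controlled-$\sigma_z$ gate maps
$$\sigma_x\otimes\sigma_z,\quad\sigma_z\otimes I,\quad\sigma_x\otimes\sigma_x,\quad\sigma_z\otimes\sigma_x,\quad I\otimes\sigma_z$$
respectively to
\begin{equation}
\label{eqPairs}
\sigma_x\otimes I,\quad\sigma_z\otimes I,\quad\sigma_y\otimes\sigma_y,\quad I\otimes\sigma_x,\quad I\otimes\sigma_z.
\end{equation}
Let $\V$ be the span of the $k$-fold tensor products whose factors are $I\otimes I$ or belong to \eqref{eqPairs}, and let $\iota$ be the inclusion map of $\V$. Conjugating every pair in the hypothesis gives $\alpha\otimes\iota\preceq\beta\otimes\iota$.

Let $g_j\in\V$ act as $\sigma_x$ on the $j$-th auxiliary qubit and as $\sigma_z$ on all the other auxiliary qubits. The operators $g_1,\ldots,g_k$ are the stabilizer generators of the complete graph state $\varphi$. Hence $G=\sum_j(I-g_j)$ is positive semidefinite with kernel $N=\CC^{2^k}\otimes\varphi$. By Lemma \ref{lemPenalty}, $\alpha\otimes\iota|_N\preceq\beta\otimes\iota|_N$.

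For $A\subset\{1,\ldots,k\}$, let $Y_A$ act as $\sigma_y$ on the auxiliary qubits in $A$. For $i\neq j$ we have $g_ig_j=Y_{\{i,j\}}$, so $Y_A\varphi=\varphi$ whenever $|A|$ is even. Let $Q$ be a Pauli string on the data qubits whose factors $\sigma_y$ occupy a set $A$ of even size. Then $Q\otimes Y_A\in\V$ and $\iota|_N(Q\otimes Y_A)=Q$. Therefore, the range of $\iota|_N$ contains every real symmetric matrix, and the lemma follows.
\end{proof}

\begin{myprop}
\label{propKey}
Let $\gamma$ and $\gamma'$ be as in Lemma \ref{lemQubit}, and let $2^k\geq2m$. Then
$$\alpha\otimes\gamma^{\otimes4k}\preceq\beta\otimes\gamma'^{\otimes4k}\quad\Rightarrow\quad\alpha\otimes c_m\preceq\beta\otimes c_m.$$
\end{myprop}
\begin{proof}
Apply Lemma \ref{lemQubit} to the $2k$ pairs of factors one after the other, each time absorbing the remaining factors into $\alpha$ and $\beta$. We get $\alpha\otimes r_2^{\otimes2k}\preceq\beta\otimes r_2^{\otimes2k}$. Now apply Lemma \ref{lemGraph} and Lemma \ref{lemReal}(a).
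\end{proof}

\section{A characterization of input-degradedness}

The reference $c_m$ does not distinguish an observable map from its transpose. A map that is not real lets us discard one of the two summands of $c_m$.

\begin{mylem}
\label{lemWitness}
Let $\gamma$ be an observable map with domain $\V$ that is not real, and let $m\geq\dim\gamma$. There exists $G\in\V\otimes\Herm(\CC^m)$ such that $(\gamma\otimes\id_m)(G)$ has smallest eigenvalue $0$ and $(\gamma\otimes\id_m^T)(G)$ is positive definite.
\end{mylem}
\begin{proof}
By Lemma \ref{lemCP}, there exists $F$ such that $(\gamma\otimes\id_m)(F)\geq0$ and $(\gamma^T\otimes\id_m)(F)$ has smallest eigenvalue $-\lambda<0$. Let $F'$ be the partial transpose of $F$ on $\CC^m$. We have
$$(\gamma\otimes\id_m)(F')=\big((\gamma^T\otimes\id_m)(F)\big)^T\quad\text{and}\quad(\gamma\otimes\id_m^T)(F')=(\gamma\otimes\id_m)(F).$$
Take $G=F'+\lambda I$.
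\end{proof}

We will use the following computation twice. Let $\delta$ be any observable map, and let $G$ be such that $(\delta\otimes c_m)(G)$ has smallest eigenvalue $0$. Let $N_+$ and $N_-$ be the kernels of $(\delta\otimes\id_m)(G)$ and $(\delta\otimes\id_m^T)(G)$. The kernel of $(\delta\otimes c_{md})(G\otimes I_d)$ is $N=(N_+\otimes\CC^d)\oplus(N_-\otimes\CC^d)$, and for every $B\in\Herm(\CC^d)$,
\begin{equation}
\label{eqSelect}
(\delta\otimes c_{md})|_N(I\otimes I_m\otimes B)=(I_{N_+}\otimes B)\oplus(I_{N_-}\otimes B^T).
\end{equation}

\begin{mythe}
\label{theSide}
Let $Z$ be a channel with input dimension at most $m$ such that $\co(Z^{\otimes r})$ is not a polytope. Let $W$ have input dimension at most $d$, and let $n=4r\lceil\log_2(2md)\rceil+1$. Assume that $W'$ is real or that $Z$ is not real. Then $W$ is input-degraded from $W'$ if and only if
$$\co(W\otimes Z^{\otimes n})\subset\co(W'\otimes Z^{\otimes n}).$$
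\end{mythe}
\begin{proof}
Input-degradedness clearly implies the inclusion. Conversely, assume the inclusion and let $\alpha=W^\ast$, $\beta=W'^\ast$ and $\gamma=Z^\ast$. Proposition \ref{propKey}, with both channels equal to $Z^{\otimes r}$, gives
\begin{equation}
\label{eqSide}
\alpha\otimes\gamma\otimes c_{md}\preceq\beta\otimes\gamma\otimes c_{md}.
\end{equation}
By (F3), $\alpha\otimes c_d\preceq\beta\otimes c_d$. If $\beta$ is real, Lemma \ref{lemReal}(b) gives $\alpha\sqsubseteq\beta$.

If $\gamma$ is not real, take $G$ from Lemma \ref{lemWitness}. Apply Lemma \ref{lemPenalty} to \eqref{eqSide}, with second factor $\gamma\otimes c_{md}$ and penalty $G\otimes I_d$. In \eqref{eqSelect} we have $N_+\neq\{0\}$ and $N_-=\{0\}$. Hence $\alpha\otimes\id_d\preceq\beta\otimes\id_d$, and Lemma \ref{lemCP} gives $\alpha\sqsubseteq\beta$.
\end{proof}

When $Z=W'$, the assumption about realness always holds. A nonclassical channel can therefore serve as its own reference. Define
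$$\ell(d,r)=4r\lceil\log_2(2d^2)\rceil+2,$$
and note that $\ell(d,1)<8\log_2d+10$.

\begin{mythe}
\label{theDegrad}
Let $W$ and $W'$ have input dimensions at most $d$. Assume that $W'$ is nonclassical, and let $r$ be such that $\co(W'^{\otimes r})$ is not a polytope. The following conditions are equivalent:
\begin{itemize}
\item[(a)] $W$ is input-degraded from $W'$.
\item[(b)] For every $n\geq1$, every decoder $D$ of blocklength $n$ and every $p$,
$$P_c\big(p,W\otimes W'^{\otimes(n-1)},D\big)\leq P_c\big(p,W'^{\otimes n},D\big).$$
\item[(c)] The inequalities in (b) hold for $n=\ell(d,r)$.
\end{itemize}
\end{mythe}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c). Proposition \ref{propOutput} and Theorem \ref{theSide}, with $Z=W'$ and $m=d$, show that (c) implies (a).
\end{proof}

\section{A characterization of input-equivalence}

\subsection{Nonclassical channels}

We now compare $W^{\otimes n}$ with $W'^{\otimes n}$. The two blocks have no factor in common, which is why Lemma \ref{lemQubit} was stated for two different channels.

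\begin{mythe}
\label{theEquiv}
Let $W$ and $W'$ have input dimensions at most $d$. Assume that $W$ is nonclassical, and let $r$ be such that $\co(W^{\otimes r})$ is not a polytope. The following conditions are equivalent:
\begin{itemize}
\item[(a)] $W$ and $W'$ are input-equivalent or conjugate input-equivalent.
\item[(b)] $W$ and $W'$ are decoder-equivalent.
\item[(c)] $\co(W^{\otimes n})=\co(W'^{\otimes n})$ for $n=\ell(d,r)$.
\end{itemize}
\end{mythe}
\begin{proof}
For every channel $V$, both $V^{\otimes n}$ and $(T\circ V)^{\otimes n}$ map states to states. Hence (a) implies (b). By Proposition \ref{propOutput}, (b) implies (c).

Assume (c), and let $\alpha=W^\ast$ and $\beta=W'^\ast$. By taking marginals, the output sets also agree at blocklength $2r$. Proposition \ref{propKey} therefore applies to the channels $W^{\otimes r}$ and $W'^{\otimes r}$, in both orders. It gives
\begin{equation}
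\label{eqDouble}
\alpha\otimes(\alpha\otimes c_{d^2})\approx\beta\otimes(\beta\otimes c_{d^2}).
\end{equation}
By (F3),
\begin{equation}
\label{eqSingle}
\alpha\otimes c_d\approx\beta\otimes c_d.
\end{equation}
If $\alpha$ and $\beta$ are both real, Lemma \ref{lemReal}(b) shows that $W$ and $W'$ are input-equivalent.

Otherwise, we may assume by symmetry that $\alpha$ is not real. Take $G$ from Lemma \ref{lemWitness} with $\gamma=\alpha$ and $m=d$. The smallest eigenvalue of $(\alpha\otimes c_d)(G)$ is $0$. By \eqref{eqSingle}, so is that of $(\beta\otimes c_d)(G)$. Let $N_+'$ and $N_-'$ be the kernels of $(\beta\otimes\id_d)(G)$ and $(\beta\otimes\id_d^T)(G)$. They are not both zero.

Apply Lemma \ref{lemPenalty} to \eqref{eqDouble} in both directions, with penalty $G\otimes I_d$. By \eqref{eqSelect}, we obtain one of the following:
\begin{itemize}
\item If $N_-'=\{0\}$, then $\alpha\otimes\id_d\approx\beta\otimes\id_d$. By Lemma \ref{lemCP}, $W$ and $W'$ are input-equivalent.
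\item If $N_+'=\{0\}$, then $\alpha\otimes\id_d\approx\beta\otimes\id_d^T\approx\beta^T\otimes\id_d$. By Lemma \ref{lemCP} and (F1), $\alpha\sqsubseteq\beta^T$ and $\beta\sqsubseteq\alpha^T$. Taking adjoints, $W$ and $W'$ are conjugate input-equivalent.
\item If both kernels are nonzero, then $\alpha\otimes\id_d\approx\beta\otimes c_d$. By \eqref{eqSingle} and (F2), we get $\alpha^T\otimes\id_d\preceq\alpha\otimes\id_d$. Lemma \ref{lemCP} then shows that $\alpha$ is real, so this case does not occur.
\end{itemize}
Hence (c) implies (a).
\end{proof}

The conjugate alternative is needed. If $W$ is an informationally complete measurement in dimension at least two, then $W\circ T$ is a decoder-equivalent measurement. It is not input-degraded from $W$, because $T$ is not completely positive. On the other hand, $W=W'\circ T\circ V'$ implies that $W\circ T=W'\circ(T\circ V'\circ T)$ is completely positive. So if $W$ is nonclassical and $W\circ T$ is not completely positive, the decoder-equivalence class of $W$ is exactly its input-equivalence class.

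For classical channels, the Hausdorff distance between output sets induces the quotient topology on the space of input-equivalence classes \cite{Nasser}. Theorem \ref{theEquiv} gives a quantum counterpart.

\begin{mycor}
Consider the channels from $\X$ to $\Y$ whose output sets are not polytopes, modulo input-equivalence and conjugate input-equivalence. Let $n=\ell(\dim\X,1)$. The Hausdorff distance between $\co(W^{\otimes n})$ and $\co(W'^{\otimes n})$ is a metric on this space, and it induces the quotient topology.
\end{mycor}
\begin{proof}
The map $f(W)=\co(W^{\otimes n})$ is continuous from the compact space of all channels to a metric space, so it is closed. Since $f(W)$ determines $\co(W)$, the channels under consideration form a full preimage under $f$. The restriction of $f$ to them is therefore a closed map onto its image, and hence a quotient map. By Theorem \ref{theEquiv}, its fibers are the equivalence classes.
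\end{proof}

\subsection{Minimal channels}

\begin{mydef}
A channel is \emph{minimal} if it is not decoder-equivalent to its restriction to any proper subspace of the input space.
\end{mydef}

Every channel is decoder-equivalent to a minimal restriction of itself. Call an observable map $\alpha$ \emph{incompressible} if there is no proper subspace $N$ such that $\alpha\sqsubseteq\alpha|_N$. The following uniqueness statement is known \cite{Arveson,PS}. We include a proof for completeness.

\begin{mylem}
\label{lemUnique}
If $\alpha$ and $\beta$ are incompressible, $\alpha\sqsubseteq\beta$ and $\beta\sqsubseteq\alpha$, then there exists a unitary $U$ such that $\alpha(E)=U^\dagger\beta(E)U$ for every $E$.
\end{mylem}
\begin{proof}
See Appendix \ref{appUnique}.
\end{proof}

The next theorem has no nonclassicality assumption.

\begin{mythe}
\label{theMinimal}
Two minimal channels $W$ and $W'$ are decoder-equivalent if and only if there exists a unitary $U$ between their input spaces such that
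$$W(\rho)=W'(U\rho U^\dagger)\;\;\forall\rho,\qquad\text{or}\qquad W(\rho)=W'(U\rho^TU^\dagger)\;\;\forall\rho.$$
\end{mythe}
\begin{proof}
Either identity implies decoder-equivalence. Conversely, assume that $W$ and $W'$ are decoder-equivalent.

If they are classical-like, Proposition \ref{propClassical} and minimality show that the vectors of Lemma \ref{lemVertex} form orthonormal bases of the two input spaces. Both bases are indexed by the vertices of $\co(W)=\co(W')$, and we let $U$ map one to the other.

If they are nonclassical, let $\alpha=W^\ast$. By Theorem \ref{theEquiv}, we have $\alpha\sqsubseteq\beta\sqsubseteq\alpha$, where $\beta$ is $W'^\ast$ or its transpose. If $\alpha\sqsubseteq\alpha|_N$, then $W$ is input-equivalent to its restriction to $N$. Minimality therefore shows that $W^\ast$ is incompressible. The same holds for $W'^\ast$, and hence for its transpose by (F1). Now apply Lemma \ref{lemUnique}.
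\end{proof}

For a tuple $A=(A_1,\ldots,A_g)$ of Hermitian contractions, let $W_A$ be the measurement with the $2g$ effects $\frac1{2g}(I\pm A_i)$. A tuple is \emph{irreducible} if its matrices have no common nontrivial invariant subspace.

\begin{mycor}
\label{corRange}
Let $(A_1,\ldots,A_g)$ and $(B_1,\ldots,B_g)$ be irreducible tuples of Hermitian matrices of sizes at most $d$. Let $A_0=I$, $B_0=I$ and $n=\ell(d,1)$. Assume that for all real coefficients $a_{i_1\ldots i_n}$,
$$\lambda_{\max}\Big(\sum a_{i_1\ldots i_n}A_{i_1}\otimes\cdots\otimes A_{i_n}\Big)=\lambda_{\max}\Big(\sum a_{i_1\ldots i_n}B_{i_1}\otimes\cdots\otimes B_{i_n}\Big),$$
where the indices range over $\{0,\ldots,g\}$. Then there exists a unitary $U$ such that $A_i=U^\dagger B_iU$ for every $i$, or $A_i=U^\dagger B_i^TU$ for every $i$.
\end{mycor}
\begin{proof}
After a common rescaling, the hypothesis says that $\co(W_A^{\otimes n})=\co(W_B^{\otimes n})$. If $\co(W_A)$ is a polytope, Lemma \ref{lemVertex} shows that both tuples have size one, and the claim is clear. Otherwise, Theorem \ref{theEquiv} applies with $r=1$. Arveson's boundary theorem \cite[Theorem 2.1.1]{Arveson} says that a unital completely positive map on a matrix algebra that fixes an irreducible tuple is the identity. Such a map cannot factor through a proper compression. Hence $W_A^\ast$, $W_B^\ast$ and their transposes are incompressible, and Lemma \ref{lemUnique} applies.
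\end{proof}

The same use of the boundary theorem and Lemma \ref{lemUnique} shows that the spin measurements of the introduction are pairwise inequivalent, since they are irreducible and have different dimensions.

\section{A lower bound on the blocklength}

When the output set is not a polytope, Theorems \ref{theDegrad} and \ref{theEquiv} use a blocklength smaller than $8\log_2d+10$. The following theorem shows that, for $d\geq64$, neither of them holds with blocklength $\lfloor\frac12\log_2d\rfloor-2$.

\begin{mythe}
\label{theLower}
For every $n\geq1$, there exist measurements $W$ and $W'$ with input dimensions at most $4^{n+2}$ such that:
\begin{itemize}
\item $\co(W)=\co(W')$ is not a polytope.
\item $\co(W^{\otimes n})=\co(W\otimes W'^{\otimes(n-1)})=\co(W'^{\otimes n})$.
\item There is no channel $V$ such that $W=W'\circ V$ or $W=W'\circ T\circ V$.
\end{itemize}
\end{mythe}
\begin{proof}
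See Appendix \ref{appLower}.
\end{proof}

\section{Classical-like channels}

A classical-like channel is decoder-equivalent to its vertex channel. It remains to ask whether it is also input-degraded from it. This turns out to be a known question in another form.

Call a linear map $L$ \emph{annihilating} if, for every $n\geq1$, $L^{\otimes n}$ maps every positive semidefinite operator to a sum of $n$-fold products of positive semidefinite operators. Annihilating channels are called $\infty$-locally entanglement-annihilating in \cite{MZ,MRW}. Every entanglement-breaking channel is annihilating. The converse is stated as an open problem in \cite[Section IV-A]{MRW}, and to our knowledge it is still open.

\begin{mythe}
\label{theAnnihilating}
The following statements are equivalent:
\begin{itemize}
\item[(a)] Any two decoder-equivalent channels are input-equivalent or conjugate input-equivalent.
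\item[(b)] Every annihilating channel is entanglement-breaking.
\end{itemize}
\end{mythe}
\begin{proof}
See Appendix \ref{appAnnihilating}.
\end{proof}

\section{Conclusion}

If entangled codewords help some decoder of a finite-dimensional channel, then the performance of its decoders determines the channel up to input-equivalence and transposition. If they never help, the minimal realization has a classical input and is again unique. We did not decide whether such a channel must be input-equivalent to its minimal realization. Theorem \ref{theAnnihilating} only identifies this with the annihilation problem.

We also did not settle the one-sided version of Theorem \ref{theEquiv}. If $\co(W^{\otimes n})\subset\co(W'^{\otimes n})$ for every $n$, must $W$ be of the form $W'\circ V$ or $W'\circ T\circ V$? When $W'$ is an informationally complete measurement, this asks whether every trace-preserving map with positive tensor powers is completely positive or completely copositive. That is the tensor-stable positivity problem of \cite{MRW}, for trace-preserving maps.

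Two other questions seem natural. What is the best constant in front of $\log_2d$? And what replaces Lemma \ref{lemQubit} for infinite-dimensional inputs, where the subspaces $N_P$ can be pairwise orthogonal even if the output set is not a polytope?

\appendices

\section{Proof of Lemma \ref{lemUnique}}
\label{appUnique}

Write $\alpha=\Lambda\circ\beta$ and $\beta=\Lambda'\circ\alpha$, and let $\Theta=\Lambda\circ\Lambda'$. Let $\Theta_\infty$ be a limit point of the averages $\frac1L\sum_{j=1}^L\Theta^j$. It is unital and completely positive, and it satisfies $\Theta_\infty\circ\Theta=\Theta_\infty$ and $\Theta_\infty\circ\alpha=\alpha$.

Let $N$ be the support of $\omega=\Theta_\infty^\ast(I)$. The Kraus operators of $\Theta_\infty^\ast$ have their ranges in $N$, so $\Theta_\infty(A)$ depends only on the compression of $A$ to $N$. Hence $\alpha\sqsubseteq\alpha|_N$. Since $\alpha$ is incompressible, $\omega$ is positive definite. Moreover, $\tr(\omega\Theta(A))=\tr(\omega A)$ for every $A$.

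Let $a=\alpha(E)$ and $b=\beta(E)$. Kadison's inequality \cite{Kadison}, applied twice, gives
$$\Theta(a^2)\geq\Lambda(b^2)\geq a^2.$$
The two ends have the same trace against $\omega$, so both inequalities are equalities. Thus $\Lambda(b^2)=\Lambda(b)^2$. By the multiplicative domain theorem \cite[Theorem 3.18]{Paulsen}, $\Lambda$ is a $\ast$-homomorphism on the algebra generated by the range of $\beta$. By symmetry, $\Lambda'$ is a $\ast$-homomorphism on the algebra generated by the range of $\alpha$. The two maps are inverse to each other on the generators, so they are $\ast$-isomorphisms.

We thus have two faithful unital representations of the same finite-dimensional $C^\ast$-algebra. Each contains every irreducible representation. Neither contains one twice, since deleting the extra copy would contradict incompressibility. Therefore, they are unitarily equivalent.

\section{Proof of Theorem \ref{theLower}}
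\label{appLower}

As in \cite{FNW}, we hide a quantum channel inside the output set of a classical one.

Let $g=2n+2$, $m=2^{n+1}$, $k=2^n$ and $t_0=g^{-1/2}$. Let $\Gamma=(\Gamma_1,\ldots,\Gamma_g)$ be an irreducible tuple of anticommuting Hermitian unitaries on $\CC^m$. For every sign vector $u\in\{\pm1\}^g$, define
$$M_u=2^{-g}\Big(I+t_0\sum_{i=1}^gu_i\Gamma_i\Big).$$
Since $(\sum_iu_i\Gamma_i)^2=gI$, we have $M_u\geq0$. Moreover, $\sum_uM_u=I$ and $\sum_uu_iM_u=t_0\Gamma_i$.

Consider polynomials $F(u^1,\ldots,u^j)$ that have Hermitian $k\times k$ coefficients and are affine in each variable $u^l\in\mathbb{R}^g$. We evaluate them on tuples of matrices by placing each variable, and the coefficients, in separate tensor factors. Call $F$ \emph{admissible} if it is positive semidefinite whenever all its arguments are sign vectors. Call it \emph{normalized} if moreover $F(0,\ldots,0)=I$.

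The constant term is the average of $F$ over the sign vectors. Hence, for each $j$, the normalized polynomials form a compact set. If $F$ is admissible and $\epsilon>0$, then $F+\epsilon I$ becomes normalized after a congruence.

We first take $j=1$. Let $F(u)=I+\sum_iu_iF_i$ be normalized. We claim that
$$F(t_0\Gamma)=\sum_uM_u\otimes F(u)$$
is positive definite. Each term is positive semidefinite, so a vector $\psi$ in the kernel satisfies $(M_u\otimes F(u))\psi=0$ for every $u$. Multiplying by $u_i$ and summing over $u$, we get
$$(t_0\Gamma_i\otimes I+I\otimes F_i)\psi=0,\quad\forall i.$$
Regard $\psi$ as an $m\times k$ matrix. Then $t_0\Gamma_i\psi=-\psi F_i^T$, so the column space of $\psi$ is invariant under $\Gamma$. Its dimension is at most $k<m$, hence $\psi=0$.

By compactness, congruence and continuity, there exists $\eta>0$ such that every admissible $F$ in one variable satisfies
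\begin{equation}
\label{eqSlack}
\sum_uM_u\otimes F(u)\geq\eta\,I\otimes F(0).
\end{equation}
Now let $F$ be normalized in $n$ variables. Applying \eqref{eqSlack} to one variable at a time gives
$$F(t_0\Gamma,\ldots,t_0\Gamma)=\sum_{u^1,\ldots,u^n}M_{u^1}\otimes\cdots\otimes M_{u^n}\otimes F(u^1,\ldots,u^n)\geq\eta^nI.$$
By compactness, we can fix $t\in(t_0,1]$ such that
\begin{equation}
\label{eqBeyond}
F(t\Gamma,\ldots,t\Gamma)\geq0
\end{equation}
for every normalized $F$ in $n$ variables, and hence for every admissible one. The same holds if some of the arguments are replaced by sign vectors, since this substitution preserves admissibility.

Let $C$ be the diagonal tuple on $\CC^{2^g}$ that is the direct sum of all sign vectors. Let $W_1=W_{C\oplus t\Gamma}$ and $W_1'=W_C$. Each element in the domain of $(W_A^\ast)^{\otimes n}\otimes\id_k$ is mapped to $F(A,\ldots,A)$, for a polynomial $F$ that does not depend on $A$. We have $F(C,\ldots,C)\geq0$ if and only if $F$ is admissible. Therefore, \eqref{eqBeyond} gives
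\begin{equation}
\label{eqHidden}
(W_1^\ast)^{\otimes n}\otimes\id_k\preceq(W_1'^\ast)^{\otimes n}\otimes\id_k.
\end{equation}

On the other hand, the polynomial $F(u)=I-t_0\sum_iu_i\Gamma_i^T$, which has $m\times m$ coefficients, is positive semidefinite on sign vectors. The expectation of $F(t\Gamma)$ in the maximally entangled state is $1-t\sqrt g<0$. By (F1), $W_1$ is not input-degraded from $W_1'$.

Let $Z=W_{(\sigma_x,\sigma_z)}$, whose output set is a disc. Define $W=W_1\otimes Z$ and $W'=W_1'\otimes Z$. Their input dimensions are at most $2(2^g+m)\leq4^{n+2}$. Their output sets project onto a disc, so they are not polytopes.

The input dimension of $Z^{\otimes n}$ is $k$, so \eqref{eqHidden} gives $\co(W^{\otimes n})\subset\co(W'^{\otimes n})$. Since $W'$ is a restriction of $W$, we also have
$$\co(W'^{\otimes n})\subset\co(W\otimes W'^{\otimes(n-1)})\subset\co(W^{\otimes n}).$$
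The three sets are therefore equal, and taking marginals gives $\co(W)=\co(W')$.

Finally, $W'\circ T=W'$ because the effects of $W'$ are real matrices. If $W=W'\circ V$, then fixing the input of $Z$ and discarding its output would show that $W_1$ is input-degraded from $W_1'$. We have seen that this is false.

\section{Proof of Theorem \ref{theAnnihilating}}
\label{appAnnihilating}

Assume (a), and let $L$ be an annihilating channel with output space $\Y$. For $0<\epsilon<1$, let $R_\epsilon(P)=(1-\epsilon)P+\epsilon\tr(P)I/\dim\Y$. The compact set $R_\epsilon(\Delta_{\Y})$ lies in the relative interior of $\Delta_{\Y}$, so it is contained in a polytope $K\subset\Delta_{\Y}$. Let $W_0$ be a classical-input channel with output set $K$, and define $W$ by $W^\ast=(R_\epsilon\circ L)^\ast\oplus W_0^\ast$.

For every $j$, the outputs of $(R_\epsilon\circ L)^{\otimes j}$ are mixtures of products of states in $K$. Hence $W$ is decoder-equivalent to $W_0$. Since $W_0\circ T=W_0$, statement (a) shows that $W$ is input-degraded from $W_0$. Thus $R_\epsilon\circ L$ factors through a classical-input channel, and it is entanglement-breaking. The set of entanglement-breaking channels is closed, so letting $\epsilon\to0$ proves (b).

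Conversely, assume that (a) is false. By Theorem \ref{theEquiv}, some classical-like channel $W$ is not input-degraded from its vertex channel $W_0$. Identify the input space $\X$ of $W$ with $\CC^d$. By Lemma \ref{lemCP}, there exists $F$ such that $(W_0^\ast\otimes\id_d)(F)\geq0$, while $Q=(W^\ast\otimes\id_d)(F)$ is not positive semidefinite. Define
$$L(\rho)=\tr_{\Y}\big[(W(\rho)\otimes I)F\big]=\tr_{\X}\big[(\rho\otimes I)Q\big].$$
We have $\tr_{\Y}[(P\otimes I)F]\geq0$ for every $P\in\co(W_0)=\co(W)$. Proposition \ref{propClassical} therefore shows that $L$ is annihilating.

To turn $L$ into a channel, we filter and twirl, as in \cite{MRW}. Let $\Omega=\sum_i|ii\rangle$, and choose a matrix $A$ such that $Q$ has negative expectation in $(A\otimes I)\Omega$. Averaging over the Haar measure gives
$$Q'=\int(AU\otimes\overline U)^\dagger\,Q\,(AU\otimes\overline U)\,dU=aI-b\,\Omega\Omega^\dagger$$
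for some real $a$ and $b$. Since $(U\otimes\overline U)\Omega=\Omega$, we have $\Omega^\dagger Q'\Omega<0$, which means that $a<bd$. The corresponding map is
$$L'(\rho)=\int\overline U^\dagger L(AU\rho U^\dagger A^\dagger)\,\overline U\,dU=a\tr(\rho)I-b\rho^T.$$
It is annihilating, because the separable operators form a closed convex cone that is preserved by local congruences.

In particular, $L'$ is positive, so $a\geq b$. Together with $a<bd$, this gives $d\geq2$ and $b>0$. The Choi matrix of $L'$ is $aI-b\,\mathrm{SWAP}\geq0$, and its partial transpose $Q'$ is not positive semidefinite. Hence $L'/(ad-b)$ is an annihilating channel that is not entanglement-breaking, and (b) is false.

\end{document}
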